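\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\OP}{\mathcal{O}_P}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}

\title{On the decay of the tangent kernel under $L_2$ regularization:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lewkowycz and Gur-Ari found that the tangent kernel of an infinitely wide $k$-homogeneous network decays as $e^{-2(k-1)\lambda t}$ under gradient flow with $L_2$ coefficient $\lambda$, provided the network obeys the correlation function conjecture of Dyer and Gur-Ari.
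Their argument bounds time derivatives of every order at initialization and then resums them.
We give a short proof that needs only one time derivative.
After the parameters are rescaled, Liouville's formula shows that, outside an event of small probability, their distribution during training is at most a constant multiple of the initial Gaussian.
A quantity that is small at initialization is therefore small at later times.
The proof needs no resummation, and it gives an error of order $1/n$ at width $n$.
\end{abstract}

\section{Introduction}

Wide networks trained by gradient flow are described by the Neural Tangent Kernel (NTK), which stays constant at infinite width \citep{jacot}.
This is usually explained by the fact that the parameters move very little.
The explanation no longer applies once the term $\frac{\lambda}{2}\|\theta\|_2^2$ is added to the loss, because the parameter vector then shrinks by a constant factor in a time of order $\lambda^{-1}$.

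\citet[Theorem 1]{lg} showed that for homogeneous networks the dynamics remain simple: the kernel keeps its shape and decays exponentially.
Their hypothesis is the conjecture of \citet{dg}, which bounds averages over the Gaussian initialization.
Since the hypothesis concerns time zero, the main task is to reach positive times.
They use Euler's identity for derivatives of all orders, follow the effect of a time derivative on the cluster graph of a correlation function, import variance bounds from \citet{dg}, and finally pass from the Taylor coefficients at $t=0$ to the trajectory.
The last step requires analyticity in time and an exchange of limits, which \citet{dg} list as assumptions in the case $\lambda=0$.
In this paper we reach positive times by a change of variables in a Gaussian integral.

\subsection{Our contribution}

Our proof consists of two observations.
\begin{enumerate}
\item The rescaled parameters $\phi_t=e^{\lambda t}\theta_t$ follow a flow with no $L_2$ term. The theorem is equivalent to the statement that the kernel at $\phi_t$ is asymptotically constant.
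\item This flow distorts the Gaussian measure by a factor that does not grow with the width. The bound on the first time derivative of the kernel, which the conjecture gives at $t=0$, therefore holds at positive times as well.
\end{enumerate}
The argument uses finitely many instances of the conjecture, all of them second moments.
Its other ingredients are Liouville's formula and the inequalities of Gr\"onwall and Markov.
It makes no reference to the architecture.
The statement about Taylor coefficients obtained by \citet{lg} is not needed, but it follows from the first observation in a few lines and we include it.

\paragraph{Networks with kinks.}
For ReLU networks the derivatives in the conjecture exist only almost everywhere.
Our proof applies to such networks too, and gives both the Taylor coefficients and the trajectory up to the first kink.
We show by example that the conjecture alone does not imply the equations beyond that point.
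As a complement, a separate argument continues through the kinks, without the conjecture, for networks built from fully-connected, convolutional, ReLU and pooling layers.

\paragraph{Related works.}
Removing the $L_2$ term by rescaling is a known idea.
\citet{liarora} used it for scale invariant networks, and \citet{lyu} followed $e^{\lambda t}\theta_t$ for homogeneous networks with large initialization.
The formula for the transport of a Gaussian measure by a flow is classical, and its use for dimension-free estimates goes back to \citet{cruzeiro}; see also \citet{af}.
What we add is the observation that the conjecture controls the density in this formula along the whole trajectory.
We know of no earlier use of this in the study of wide networks.

For $\lambda=0$, \citet{hy} proved that the kernel changes at rate $1/n$, up to logarithms, in fully-connected networks with smooth activations of bounded derivatives.
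They estimate a hierarchy of higher kernels layer by layer.
\citet{shemur} relate linearization to the decay of derivative correlations.
\citet{bp} treat weight decay in wide homogeneous networks by dynamical mean field theory, and \citet{pracher} and \citet{kim} use the exact finite width equation for the network function to study grokking.

\section{Theoretical results}

For each width $n$, let $f_\theta(x)\in\bR$ be a network function with parameters $\theta\in\bR^p$, initialized i.i.d.\ from $\mathcal N(0,1)$.
It is $k$-homogeneous if $f_{\alpha\theta}=\alpha^kf_\theta$ for all $\alpha>0$.
Fix a training set $(x_i,y_i)_{i\le N}$ and any finite set $X$ of inputs that contains the $x_i$.
For the conjecture to make sense, $f$ must have derivatives of all orders almost everywhere.
We take this to mean that $f_\theta(x)$, $x\in X$, is smooth on an open set $\Omega\subset\bR^p$ of full measure that is invariant under positive scaling.
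The symbols $\nabla$ and $\Delta$ denote the gradient and Laplacian in the parameters.

The network is trained by the gradient flow
\begin{align}
  \frac{d\theta_t}{dt}=-\sum_{i}\ell'(f_t(x_i),y_i)\,\nabla f_{\theta_t}(x_i)-\lambda\theta_t\,,\qquad f_t:=f_{\theta_t}\,,
  \label{eq:flow}
\end{align}
where $\lambda\ge0$, the sample loss $\ell(z,y)$ is smooth in $z$, and $\ell'=\partial_z\ell$.
For convenience we let $\ell'$ grow at most linearly in $z$, as it does for the MSE and logistic losses; SM~\ref{sec:scope} treats arbitrary smooth losses.
Let $\zeta\in(0,\infty]$ be the lifetime of the flow in $\Omega$.
We write $\Theta(\theta)$ for the kernel matrix $\nabla f_\theta(x)\cdot\nabla f_\theta(x')$ on $X$, and $\Theta_t:=\Theta(\theta_t)$.
The notation $Y=\OP(a_n)$ means that $Y/a_n$ is bounded in probability as $n\to\infty$.

\paragraph{The hypothesis.}
A \emph{contraction} is a product of $m$ derivative tensors $\partial_{\mu_1}\cdots\partial_{\mu_a}f(x)$, of any ranks $a\ge0$ and at any inputs, in which all indices are summed in pairs.
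Any pairing is allowed, so $\Delta f(x)$ is a contraction with $m=1$.
The \emph{cluster graph} has a vertex for each tensor, and joins two tensors if they share a summed index.
Let $n_e$ and $n_o$ count its components of even and odd size.
A network obeys the \emph{correlation function conjecture} \citep[Definition 1 and Conjecture 1]{dg} if, at initialization, every contraction $Q$ with $m$ even satisfies
\begin{align}
  \bE\,Q=\cO\big(n^{\,n_e+(n_o-m)/2}\big)\,.
  \label{eq:conj}
\end{align}

We now state the theorem of \citet{lg}, with the sense of the limit made explicit.

\begin{theorem}\label{thm:main}
Let a $k$-homogeneous network obey the correlation function conjecture.
Then, as $n\to\infty$, the function and the kernel satisfy
\begin{align}
  \frac{df_t(x)}{dt}&=-e^{-2(k-1)\lambda t}\sum_i\Theta_0(x,x_i)\,\ell'(f_t(x_i),y_i)-k\lambda f_t(x)\,,\label{eq:f}\\
  \frac{d\Theta_t(x,x')}{dt}&=-2(k-1)\lambda\,\Theta_t(x,x')\,.\label{eq:theta}
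\end{align}
Precisely, let $\cE^f_t$ and $\cE^\Theta_t$ be the left side minus the right side of these equations, for $x,x'\in X$.
\begin{enumerate}
\item[(a)] Fix $T<\infty$ and let $I=[0,T]\cap[0,\zeta)$. Then
\begin{align*}
  \sup_{t\in I}|\cE^f_t|\,,\qquad \int_I|\cE^\Theta_t|\,dt\,,\qquad
  \sup_{t\in I}\big|\Theta_t-e^{-2(k-1)\lambda t}\Theta_0\big|
\end{align*}
are $\OP(n^{-1})$, and so is $\one_{t<\zeta}\,\cE^\Theta_t$ at each fixed $t$.
\item[(b)] Every Taylor coefficient of $\cE^f_t$ and $\cE^\Theta_t$ at $t=0$ is $\OP(n^{-1})$.
\end{enumerate}
\end{theorem}

Part (b) is the statement that \citet{lg} resum, and part (a) is the conclusion about the trajectory.
We prove each without the other.
By (a) and Gr\"onwall's inequality, $f_t$ is uniformly within $\OP(n^{-1})$ on $I$ of the exact solution of \eqref{eq:f} started at $f_0$.
If the network is smooth everywhere, then $I=[0,T]$ with probability tending to one (SM~\ref{sec:scope}).

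Two identities drive the proof.
Put $\phi_t=e^{\lambda t}\theta_t$ and $F_i(\phi)=f_\phi(x_i)$.
Since $\nabla f$ is $(k-1)$-homogeneous, \eqref{eq:flow} becomes
\begin{align}
  \frac{d\phi_t}{dt}=v_t(\phi_t)\,,\qquad v_t=\sum_i c_i\nabla F_i\,,\qquad
  c_i=-e^{-(k-2)\lambda t}\,\ell'\big(e^{-k\lambda t}F_i,\,y_i\big)\,.
  \label{eq:rescaled}
\end{align}
The rate at which this flow changes Gaussian volume is $\dv v_t-\phi\cdot v_t$.
By Euler's identity $\phi\cdot\nabla F_i=kF_i$,
\begin{align}
  \dv v_t-\phi\cdot v_t=\sum_i\Big[\frac{\partial c_i}{\partial F_i}\,\|\nabla F_i\|^2+c_i\,(\Delta F_i-kF_i)\Big]\,.
  \label{eq:div}
\end{align}
The right side involves only the outputs, their Laplacians and the kernel.
All of these are of order one, however many parameters there are.
The proof is completed in SM~\ref{sec:details}.

\paragraph{Piecewise-linear networks.}
For a ReLU network, $\zeta$ is the first time the flow meets a kink.
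The flow is continued as an absolutely continuous curve that satisfies \eqref{eq:flow} for almost every $t$.
Here and in the kernel, each gradient may be any element of the generalized gradient of \citet{clarke}.
This is the convex hull of the limits of gradients at nearby points, where any null set of points may be discarded.
The kernel now jumps, so \eqref{eq:theta} must be read in integrated form.

Under the hypothesis of Theorem~\ref{thm:main} alone, the equations can fail after time $\zeta$ (SM~\ref{sec:example}).
They do hold for networks of the form
\begin{align}
  a^0=\sqrt n\,x\,,\qquad h^l=n^{-1/2}W^la^{l-1}\quad(l\le k)\,,\qquad a^l=\psi^l(h^l)\quad(l<k)\,,\qquad f=h^k\in\bR\,.
  \label{eq:pl}
\end{align}
Here $k\ge2$, the input $x$ is a matrix of fixed size, and each hidden $h^l$ has $n$ rows (channels) and a fixed number of columns (positions).
The map $\psi^l$ replaces each row by a fixed number of rows, using one fixed continuous, 1-homogeneous function with finitely many linear pieces.
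A fully-connected ReLU network has one column and $\psi^l=\mathrm{ReLU}$.
In a convolutional network, $\psi^l$ applies the activation, then any max or average pooling, and then extracts patches or flattens.

\begin{theorem}\label{thm:pl}
For the networks \eqref{eq:pl} and any $T<\infty$, without assuming the conjecture, both $\Theta_t-e^{-2(k-1)\lambda t}\Theta_0$ and $\cE^f_t$ are $\OP(n^{-1/6}\sqrt{\log n})$.
The bounds are uniform over gradient flows and over $t\le T$ (almost every $t$ in the case of $\cE_t^f$).
\end{theorem}

\section{Discussion}

The correlation function conjecture is a statement about the initial distribution of the parameters.
We have seen that, up to scale, a homogeneous network keeps a comparable distribution for any fixed training time.
This is why averages at initialization control the trajectory, and why one time derivative is enough.

Our constants depend on $T$, so the results concern the limit $n\to\infty$ at fixed time, as does the original theorem.
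Non-smooth architectures outside \eqref{eq:pl}, such as ReLU with batch normalization, fall under Theorem~\ref{thm:main} when they obey the conjecture, but we make no claim about them after the first kink.

\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section*{Supplementary material}
\appendix

\section{Details of theoretical results}
\label{sec:details}

We first record what we take from the conjecture, and then the change of variables.
A \emph{cluster of size $s$} will mean a fixed linear combination of contractions of $s$ tensors, each with a connected cluster graph.
Thus $f(x)$ and $\Delta f(x)$ are clusters of size 1.
By the product rule, if $P$ and $Q$ are clusters then so is $\nabla P\cdot\nabla Q$, and the sizes add.

\begin{lemma}\label{lem:moments}
Under the conjecture, a cluster $Q$ of size $s$ has $\bE\,Q^2=\cO(1)$ if $s\le2$, and $\bE\,Q^2=\cO(n^{-2})$ if $s\ge3$.
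\end{lemma}

\begin{proof}
It suffices to treat a single contraction.
The graph of $Q^2$ then has two components of size $s$, so the exponent in \eqref{eq:conj} is $1-s$ for odd $s$ and $2-s$ for even $s$.
\end{proof}

\begin{lemma}\label{lem:transport}
Let $\phi_0$ be standard Gaussian, and let $\phi_s$ follow a smooth vector field $v_s$ on $\Omega$.
Let $A$ be a set of initial points for which the flow exists on $[0,t]$ and $\dv v_s-\phi\cdot v_s\ge-C$ along it.
Then for every measurable $h\ge0$,
\begin{align*}
  \bE\big[\one_A\,h(\phi_t)\big]\le e^{Ct}\,\bE\,h(\phi_0)\,.
\end{align*}
\end{lemma}

\begin{proof}
Let $\gamma$ be the Gaussian density and $J_s=\det(\partial\phi_s/\partial\phi_0)$.
Liouville's formula $\frac{d}{ds}\log J_s=\dv v_s$ gives $\frac{d}{ds}\log[\gamma(\phi_s)J_s]=\dv v_s-\phi_s\cdot v_s\ge-C$ on $A$.
Hence $\gamma(\phi_0)\le e^{Ct}\gamma(\phi_t)J_t$.
Multiply by $h(\phi_t)$, integrate over $A$, and change variables by the injective map $\phi_0\mapsto\phi_t$.
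\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:main})]
Along the rescaled flow \eqref{eq:rescaled}, any smooth function $Q$ of the parameters obeys
\begin{align}
  \frac{d}{dt}Q(\phi_t)=\sum_i c_i\,\nabla Q\cdot\nabla F_i\,.
  \label{eq:chain}
\end{align}
Homogeneity gives $f_t=e^{-k\lambda t}f_{\phi_t}$ and $\Theta_t=e^{-2(k-1)\lambda t}\Theta(\phi_t)$.
Differentiating these,
\begin{align}
  \cE^f_t(x)=e^{-k\lambda t}\sum_i c_i\,\big[\Theta(\phi_t)-\Theta(\phi_0)\big](x,x_i)\,,\qquad
  \cE^\Theta_t=e^{-2(k-1)\lambda t}\,\frac{d}{dt}\Theta(\phi_t)\,.
  \label{eq:errors}
\end{align}

(a) Extend $F_1,\dots,F_N$ to a vector $F$ that lists $f(x)$ and $\Delta f(x)$ for all $x\in X$, and put
\begin{align*}
  K_{ab}=\nabla F_a\cdot\nabla F_b\,,\qquad R_{abi}=\nabla K_{ab}\cdot\nabla F_i\,.
\end{align*}
The kernel is a block of $K$.
The entries of $F$, $K$ and $R$ are clusters of sizes 1, 2 and 3.
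By Lemma~\ref{lem:moments}, at initialization $\bE|F|$ and $\bE|K|$ are $\cO(1)$, and $\bE|R|=\cO(n^{-1})$.
By \eqref{eq:chain},
\begin{align}
  \dot F_a=\sum_i c_iK_{ai}\,,\qquad \dot K_{ab}=\sum_i c_iR_{abi}\,.
  \label{eq:FK}
\end{align}

Fix $M>0$, and let $C$ denote constants that may depend on $M$ and $T$ but not on $n$.
For $t\le T$, let $A_t$ be the event that $t<\zeta$, $|F(\phi_0)|\le M$, and $|K(\phi_s)|\le M+1$ for all $s\le t$.
On $A_t$ we have $|\dot F|\le C(1+|F|)$ up to time $t$, so $|F|\le C$ by Gr\"onwall's inequality.
Then $c_i$, $\partial c_i/\partial F_i$, and the whole right side of \eqref{eq:div} are bounded by a constant up to time $t$.
Lemma~\ref{lem:transport} with $h=|R|$ now gives
\begin{align}
  \bE\big[\one_{A_t}|\dot K|\big]\le C\,\bE\big[\one_{A_t}|R(\phi_t)|\big]\le C\,\bE|R(\phi_0)|\le\frac Cn\,.
  \label{eq:key}
\end{align}
Hence $Y=\int_0^T\one_{A_t}|\dot K|\,dt$ has mean at most $C/n$.

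Let $G$ be the event that $|F(\phi_0)|\le M$, $|K(\phi_0)|\le M$ and $Y<1$.
On $G$, the norm $|K|$ cannot reach $M+1$ in $I$, because integrating up to the first such time would give $Y\ge1$.
So on $G$ the event $A_t$ holds for every $t\in I$, the $c_i$ are bounded, and $\int_I|\dot K|\,dt=Y$.
By Markov's inequality, $\bP(G)$ is as close to 1 as we wish when first $M$ and then $n$ is large.
It follows that $\sup_I|c_i|=\OP(1)$ and $\int_I|\dot K|\,dt=\OP(n^{-1})$, and from \eqref{eq:key} that $\one_{t<\zeta}\dot K=\OP(n^{-1})$ at each fixed $t$.
Together with \eqref{eq:errors}, this proves (a).

(b) Consider finite sums of terms $gQ$, where $Q$ is a cluster of size at least 3, and $g$ is a smooth, $n$-independent function of $t$ and of finitely many clusters.
By \eqref{eq:chain}, the entries of $\frac{d}{dt}\Theta(\phi_t)$ have this form, and the form is preserved by $\frac{d}{dt}$.
At $t=0$, Lemma~\ref{lem:moments} gives $g=\OP(1)$ and $Q=\OP(n^{-1})$.
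The time derivatives of $c_i$ are functions of the same kind as $g$, so (b) follows from \eqref{eq:errors}.
\end{proof}

This completes the proof of the main theorem. Nothing below is used in it.

\subsection{Lifetime of the flow and general losses}
\label{sec:scope}

On the event $G$ the speed of the rescaled flow is bounded on $I$, since $\|\dot\phi_t\|^2=\sum_{i,j}c_ic_jK_{ij}\le C^2$.
So $\zeta\le T$ is possible only if $\phi_t$ converges to a point of $Z=\bR^p\setminus\Omega$ as $t\uparrow\zeta$.
If the network is smooth everywhere, this shows that $\bP(\zeta\le T)\to0$.

The same holds if, at each width, the $\epsilon$-neighborhood of $Z$ has Gaussian measure $o(\epsilon)$.
An example is a finite union of subspaces of codimension at least two.
The argument follows \citet{aizenman}.
On $G\cap\{\epsilon\le\zeta\le T\}$ the trajectory spends a time at least $\epsilon$ within distance $C\epsilon$ of $Z$.
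Apply Lemma~\ref{lem:transport} to $A_t$ and the indicator of this neighborhood, and integrate over $t$.
This gives $\epsilon\,\bP(G\cap\{\epsilon\le\zeta\le T\})=o(\epsilon)$, and so $\bP(G\cap\{\zeta\le T\})=0$.

Now let $\ell$ be any smooth loss.
Part (b) did not use the growth of $\ell'$.
Part (a) holds whenever the exact solution of \eqref{eq:f} exists and is $\OP(1)$ uniformly on $[0,T]$.
To see this, choose $B$ so that this solution stays in $[-B+1,B-1]$ with probability close to 1, and replace $\ell$ by a compactly supported smooth loss that agrees with it on $[-B,B]$.
The theorem applies to the new loss.
Its outputs follow the same exact solution to within $\OP(n^{-1})$, so with probability close to 1 they stay in $[-B,B]$ and the two flows coincide.

\section{More on networks with kinks}

\subsection{An example where the equations fail after a kink}
\label{sec:example}

Let $\theta\in\bR^n$, $u=n^{-1/2}\sum_j\theta_j$, and $f_\theta(x)=\sigma(ux)$ with $\sigma(z)=\max(z,2z)$.
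This network is 1-homogeneous.
Its derivative tensors of rank two or more vanish almost everywhere, so every nonzero contraction is a product of outputs and kernels.
For these $m=n_o+2n_e$, and the expectation is finite and independent of $n$.
The conjecture therefore holds.

Train with MSE loss on the sample $(x,y)=(1,1)$.
Then $\Theta_t=\sigma'(u_t)^2$ and $\dot u=\sigma'(u)(1-\sigma(u))-\lambda u$, which is at least 1 for $u\le0$ and positive for small $u>0$.
The event $-1<u_0<0$ has a positive probability that does not depend on $n$.
On this event $\Theta_0=1$ and $\Theta_1=4$, whereas \eqref{eq:theta} with $k=1$ predicts a constant kernel.
So the restriction to $t<\zeta$ in Theorem~\ref{thm:main}(a) cannot be dropped in general.

\subsection{Piecewise-linear networks}

The next lemma is a version of the perturbation analysis of \citet{als}.
From that work we take the count of units that cross a kink and the use of the Gaussian last layer.
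Put $\epsilon_n=n^{-1/6}\sqrt{\log n}$.

\begin{lemma}\label{lem:ball}
Fix an input $x$ and a radius $r$.
For the network \eqref{eq:pl}, $f_{\theta_0}(x)$ and $\|\nabla f_{\theta_0}(x)\|$ are $\OP(1)$.
Uniformly in the ball $\|\phi-\theta_0\|<r$, every generalized gradient of $f_\phi(x)$ is within $\OP(\epsilon_n)$ of $\nabla f_{\theta_0}(x)$.
\end{lemma}

\begin{proof}
Let $E_1$ be the row span of $x$, and let $E_{l+1}$ be the span of all rows of $\psi^l(e)$, $e\in E_l$.
For all parameters the rows of $h^l$ lie in $E_l$.
We regard $\psi^l$ as a function on $E_l$, where its kinks lie in finitely many hyperplanes.
The function $f$ is locally Lipschitz and piecewise polynomial, and almost everywhere
\begin{align}
  \nabla_{W^l}f=n^{-1/2}b^l(a^{l-1})^T\,,\qquad b^k=1\,,\qquad b^l=D^lu^l\,,\qquad u^l=n^{-1/2}(W^{l+1})^Tb^{l+1}\,.
  \label{eq:backprop}
\end{align}
Here $D^l$ is block diagonal, and its block for each row of $h^l$ is the transpose of a linear piece of $\psi^l$ active at that row.
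It suffices to prove the bound at points where \eqref{eq:backprop} holds.
Below, quantities are taken at $\theta_0$, the symbol $\delta$ denotes their change from $\theta_0$ to $\phi$, and $\|\cdot\|$ is the Frobenius norm.

A standard Gaussian matrix with $\cO(n)$ rows and columns has operator norm $\OP(\sqrt n)$ \citep[Theorem 4.4.5]{vershynin}.
Hence $\|a^l\|=\OP(\sqrt n)$ and $\|b^l\|=\OP(1)$, which bounds the gradient.
Given the hidden layers, $f$ is centered Gaussian with variance $\|a^{k-1}\|^2/n=\OP(1)$.
From $\delta h^l=n^{-1/2}[\delta W^la^{l-1}+(W^l+\delta W^l)\delta a^{l-1}]$ we get, by induction, that $\|\delta h^l\|$ and $\|\delta a^l\|$ are $\OP(1)$.

Given the earlier layers, the rows of $h^l$ are i.i.d.\ centered Gaussians with covariance $(a^{l-1})^Ta^{l-1}/n$.
By induction and the law of large numbers, this converges in probability to $\Sigma_l$, where $\Sigma_1=x^Tx$ and $\Sigma_{l+1}=\bE[\psi^l(g)^T\psi^l(g)]$ for $g\sim\mathcal N(0,\Sigma_l)$.
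Each $\Sigma_l$ is nondegenerate on $E_l$, again by induction, since $\psi^l$ is continuous and $g$ has full support in $E_l$.
So only $\OP(n^{2/3})$ rows are within $n^{-1/3}$ of a kink.
Also, at most $n^{2/3}\|\delta h^l\|^2$ rows move by $n^{-1/3}$ or more.
Therefore $\delta D^l$ has $\OP(n^{2/3})$ nonzero blocks, each of bounded norm.

Next, $u^l$ is the image of $n^{-1/2}W^k$ under a linear map of operator norm $\OP(1)$ that does not depend on $W^k$.
Its $\cO(n)$ entries are conditionally centered Gaussians, and the largest is $\OP(\sqrt{\log n/n})$.
Thus $\|\delta D^l\,u^l\|=\OP(\epsilon_n)$.
Finally,
\begin{align*}
  \delta b^l=\delta D^l\,u^l+(D^l+\delta D^l)\,\delta u^l\,,\qquad
  \|\delta u^l\|\le\OP(1)\,\|\delta b^{l+1}\|+\OP(n^{-1/2})\,.
\end{align*}
Downward induction gives $\|\delta b^l\|=\OP(\epsilon_n)$, and the claim follows from \eqref{eq:backprop}.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:pl})]
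Generalized gradients are $(k-1)$-homogeneous, so \eqref{eq:rescaled} holds for almost every $t$.
Suppose that the initial outputs and gradient norms on $X$ are at most $M$, and that the gradients vary by at most 1 in the ball of radius $r$ around $\phi_0$.
While $\phi_t$ is in this ball, $\|\dot\phi_t\|\le C(1+\|\phi_t-\phi_0\|)$, where $C$ depends on $M$ and $T$ but not on $r$ or $n$.
Take $r=e^{CT}$.
Gr\"onwall's inequality gives $\|\phi_t-\phi_0\|\le r-1$, so the flow stays in the ball up to time $T$, with $c_i$ and $\dot\phi_t$ bounded.
By Lemma~\ref{lem:ball}, our suppositions hold with probability as close to 1 as we wish when first $M$ and then $n$ is large.

The lemma now gives $\Theta(\phi_t)=\Theta_0+\OP(\epsilon_n)$, which is the first claim.
It also shows that $f_\phi(x)-\nabla f_{\phi_0}(x)\cdot\phi$ has Lipschitz constant $\OP(\epsilon_n)$ in the ball.
Hence, for almost every $t$,
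\begin{align*}
  \frac{d}{dt}f_{\phi_t}(x)=\nabla f_{\phi_0}(x)\cdot\dot\phi_t+\OP(\epsilon_n)=\sum_i c_i\,\Theta_0(x,x_i)+\OP(\epsilon_n)\,.
\end{align*}
Since $f_t=e^{-k\lambda t}f_{\phi_t}$, this is the second claim.
\end{proof}

\end{document}
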